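# Estimating a Quadratic Functional of a Hölder Density Under Summable Polynomial β-Mixing: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax rate, in probability and up to constant factors, for estimating $\int\gamma(x)f^2(x)dx$ from a stationary sequence with absolute regularity coefficients $\beta(j)\le Bj^{-b}$, $b>1$. The density $f$ on $[0,1]$ is Hölder of order $s\le1$, and the weight $\gamma$ is bounded and not almost everywhere zero. We take $\gamma$, $s$ and $b$ as known, and assume nothing about joint densities. The Bickel–Ritov rate for independent data holds for all $s$ if and only if $b>2$. For $1<b<2$ its elbow at $s=1/4$ splits in two, and the rate $n^{-1/2}$ is attainable if and only if $s\ge 3b/(14b-4)$. There is no loss when the same bound is put on the uniform mixing coefficients.

AMS Subject Classification: 62G05, 62G20, 60G10

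Keywords: Quadratic functional, minimax lower bound, absolute regularity, uniform mixing.

## 1. Introduction

Let $\{X_j\}$ be a stationary sequence with values in $[0,1]$ and marginal density $f$. Let $\gamma$ be a known bounded measurable function on $[0,1]$ which is not almost everywhere zero. From $X_1,\dots,X_n$ we wish to estimate

$$\theta(f)=\int\gamma(x)f^2(x)\,dx .\tag{1.1}$$

Abdul-Al [1, Section 6] studies the consistency of the estimate obtained by putting a kernel estimate of $f$ into (1.1). The sequence there is uniformly mixing, and the square roots of its coefficients are summable. We ask how far such results can be improved, by giving a rate and by relaxing uniform mixing to absolute regularity.

Fix $0<s\le1$, $b>1$, $L>1$ and $B>0$. Let $\mathcal P(s,b)$ be the class of stationary sequences for which

$$f\le L,\qquad |f(x)-f(y)|\le L|x-y|^s,\qquad \beta(j)\le Bj^{-b}\quad(j\ge1),\tag{1.2}$$

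where $\beta(j)$ is defined in Section 2. For independent observations and $\gamma\equiv1$ the optimal rate is

$$\varepsilon_n^0=\max\{n^{-4s/(1+4s)},\ n^{-1/2}\}.\tag{1.3}$$

This goes back to Bickel and Ritov [3]; see also [4], [9] and [11]. For dependent observations, upper bounds were given by Källberg and Seleznjev [10] under $m$-dependence and by Chesneau, Kachour and Navarro [7] under mixing conditions. We know of no published lower bound for (1.1) which reflects the dependence.

The coefficients in (1.2) are summable. Hence the distribution function can still be estimated at the rate $n^{-1/2}$, and $f$ at its usual rate in integrated squared error (Viennet [13]). Nevertheless (1.3) can fail. Define $\varepsilon_n$ as follows. If $1<b<2$,

$$\varepsilon_n=\begin{cases}n^{-4s/(1+3s+2s/b)}, & s\le \dfrac{b}{3b+2},\\[2mm] n^{-10s/(3+6s+4s/b)}, & \dfrac{b}{3b+2}< s\le\dfrac{3b}{14b-4},\\[2mm] n^{-1/2}, & s>\dfrac{3b}{14b-4}.\end{cases}\tag{1.4}$$

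If $b=2$,

$$\varepsilon_n=\begin{cases}(\sqrt{\log n}/n)^{4s/(1+4s)}, & s<1/4,\\ n^{-1/2}(\log n)^{1/5}, & s=1/4,\\ n^{-1/2}, & s>1/4.\end{cases}\tag{1.5}$$

If $b>2$, put $\varepsilon_n=\varepsilon^0_n$. We prove that $\varepsilon_n$ is the minimax rate in probability over $\mathcal P(s,b)$. As $b$ decreases from $2$ to $1$, the two elbows in (1.4) move from $1/4$ to $1/5$ and $3/10$. Below the second elbow, (1.4) is slower than (1.3) by a power of $n$.

First, in Section 3, we show that no estimate improves on $\varepsilon_n$. A perturbation of $f$ is carried by a small fraction of the observations, which come in long runs. Only coincidences between different runs can reveal it. These are hidden among coincidences from a second component, which leaves $f$ unchanged. The random signs in this construction are as in [3], and Markov chains which either stay put or start afresh were used by Doukhan, Massart and Rio [8]. Hiding coincidences behind heavier cells is an idea from lower bounds for testing the closeness of two discrete distributions [2], [12].

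Second, in Section 4, we construct an estimate which attains $\varepsilon_n$. It is a bilinear series estimate with two changes. Repeated visits to a cell are truncated in one factor only, and a cell is discarded when its truncated count is too small for the local level of $f$. The test for this uses a logarithmic transformation in the manner of Catoni [6].

Finally, in Section 5, we record for comparison that uniform mixing with the same decay gives the rate (1.3). The case $b\le1$ and adaptation to unknown $s$ and $b$ are not treated.

## 2. Preliminaries

The total variation distance is $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For $j\ge1$, $\beta(j)$ is the distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge j}$ and the product of their laws. The uniform mixing coefficient $\phi(j)$ is the least number such that

$$|P(A\cap A')-P(A)P(A')|\le\phi(j)P(A)$$

for all $A\in\sigma(X_i,i\le0)$ and $A'\in\sigma(X_i,i\ge j)$. We have $\beta(j)\le\phi(j)$; see [5]. Put $\beta(0)=\phi(0)=1$.

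Constants $C$, and those implied by $\asymp$, depend only on $s,b,L,B,\gamma$. The sample size is taken large throughout. A *dyadic integer* is one of $1,2,4,\dots$. For dyadic $m$ put

$$S(m)=\sum_{t\le m,\ t\text{ dyadic}}t^{2-b}.$$

Let $s^*=3b/(14b-4)$ if $b<2$, and $s^*=1/4$ if $b\ge2$. In both cases $s^*<3/10$. When $s\le s^*$, let $K$ be the least dyadic integer with $K^{-2s}\le\varepsilon_n$. Let $m_*$ be the largest dyadic integer not exceeding $K^{s/b}$, and put

$$\eta=\min\{1,\sqrt{K/n}\}.\tag{2.1}$$

**Lemma 2.1.** Suppose that $s\le s^*$. Then

$$K^{1+4s}\,\eta\,S(m_*)\asymp n^2,\tag{2.2}$$

$$n^{5/6}\le K\le Cn^2,\qquad n/K\le\min\{K^{2s/b},\ n^{s/(1+2s)}\}.\tag{2.3}$$

Moreover $n/K\le\log n$ if $b=2$, and $K\ge n$ if $b>2$.

*Proof.* The order of $S(m_*)$ is $K^{2s/b-s}$, $\log K$ or $1$ according as $b<2$, $b=2$ or $b>2$. Substituting $K\asymp\varepsilon_n^{-1/(2s)}$ gives (2.2) and $K\le Cn^2$.

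We have $K\ge n$ except in two cases. The first is $b=2$, $s=1/4$, where $n/K\asymp(\log n)^{2/5}$. The second is the middle line of (1.4), where $K\ge n^{a}$ with

$$a=\frac5{3+6s+4s/b}\ge\frac5{3+10s}\ge\frac56 .$$

Here $a(1+2s/b)\ge1$ because $6s\le2$. Also $1-a\le(10s-2)/(3+10s)\le s/(1+2s)$ because $10s^2+3s\le2$. ∎

In the next three lemmas $\{X_j\}$ belongs to $\mathcal P(s,b)$. The first is standard; for part (b) see Yu [14].

**Lemma 2.2.** (a) If $|g|\le1$ and $E|g(X_1)|\le\epsilon\le1$, then $\operatorname{Var}\sum_{i=1}^Mg(X_i)\le CM\epsilon^{1-1/b}$.

(b) The joint law of $N$ blocks of the sequence, separated by gaps of length $M$, is within distance $N\beta(M)$ of the product of their laws.

*Proof.* The covariance at lag $j$ is at most $2\min\{\epsilon,\beta(j)\}$ in absolute value. Summing over $j$ gives (a). For (b), detach the blocks one at a time. ∎

Let $k\ge M$ be dyadic, and let $I,J$ run over the $k$ equal cells of $[0,1]$. Let $V_I$ be the number of visits of $X_1,\dots,X_M$ to $I$, and put $p_I=P(X_1\in I)\le L/k$.

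**Lemma 2.3.** If $k\ge2LM$, then for all positive integers $q$ and $m$,

$$\frac1M\sum_IE(V_I-qm)_+\le2\beta(m)+(LM/k)^q.\tag{2.4}$$

*Proof.* Let $A_0(i)$ be the sure event. Let $A_q(i)$ be the event that, for some $i'$ with $1\le i'\le i-m$, the event $A_{q-1}(i')$ occurs and $X_{i'}$ lies in the same cell as $X_i$. By induction on $q$, $A_q(i)$ occurs whenever the cell of $X_i$ has been visited at least $qm$ times by $X_1,\dots,X_{i-1}$. The left side of (2.4) is therefore at most $\pi_q=\max_{i\le M}P(A_q(i))$.

Replacing $X_i$ by a copy independent of $X_1,\dots,X_{i-m}$ changes $P(A_q(i))$ by at most $\beta(m)$. Hence $\pi_q\le\beta(m)+(LM/k)\pi_{q-1}$, and (2.4) follows. ∎

For dyadic $m$, an integer $q\ge1$ and any $0<\eta\le1$, put $\bar V_I=\min\{V_I,qm\}$ and

$$\Sigma_{IJ}=\frac kME\,V_IV_J,\qquad\bar\Sigma_{IJ}=\frac kME\,\bar V_I\bar V_J,\qquad h_I=\frac kME(V_I-1/\eta)_+ .\tag{2.5}$$

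Thus $h_I\le L$ is the part of the mean density on $I$ which is lost when counts are truncated at $1/\eta$.

**Lemma 2.4.** (a) We have $\sum_I\Sigma_{II}\le Ck$. For every $z>0$,

$$\sum_{I,J}\Sigma_{IJ}^2\,1\{\Sigma_{IJ}\le z\}\le C(M^2+kz).\tag{2.6}$$

(b) For every $h>0$,

$$\sum_{I,J:\ h_I,h_J\le h}\Sigma_{IJ}\bar\Sigma_{IJ}\le Cq\,\{M^2+k/\eta+khS(m)\}.\tag{2.7}$$

*Proof.* Write $p_{IJ}(j)=P(X_0\in I,X_j\in J)$ and $\Gamma^t_{IJ}=k\sum_{|j|\ge t}|p_{IJ}(j)-p_Ip_J|$. We have $\sum_{I,J}|p_{IJ}(j)-p_Ip_J|\le2\beta(|j|)$ and $\Sigma_{IJ}=k\sum_{|j|<M}(1-|j|/M)p_{IJ}(j)$. So for every integer $t\ge0$,

$$\Sigma_{IJ}\le k\sum_{|j|<t}p_{IJ}(j)+\frac{L^2M}k+\Gamma^t_{IJ},\qquad\sum_{I,J}\Gamma_{IJ}^t\le Ck(1+t)^{1-b}.\tag{2.8}$$

Taking $t=0$ gives the first claim of (a). If $\Sigma_{IJ}\le z$, then $\Sigma_{IJ}\le L^2M/k+\min\{z,\Gamma^0_{IJ}\}$. Squaring and summing gives (2.6).

For (b), consider only cells with $h_I\le h$. We use the inequality

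$$x^2\le v/\eta+a(v-1/\eta)_+\qquad(0\le x\le\min\{v,a\}).\tag{2.9}$$

Let $t\le M/2$ be dyadic, and let $W_I$ count the visits of $X_1,\dots,X_{2t}$ to $I$. The function $(v-1/\eta)_+$ is superadditive on $[0,\infty)$, so $E(W_I-1/\eta)_+\le2th/k$. By (2.9), $EW_I^2\le(2t/k)(L/\eta+2th)$. Schwarz's inequality now gives

$$k\sum_{|j|<t}p_{IJ}(j)\le\frac kt\,EW_IW_J\le2L/\eta+4th .$$

In the same way (2.9) gives $\Sigma_{IJ}\le L/\eta+Mh$ and $\bar\Sigma_{IJ}\le L/\eta+qmh$.

Put $z_t=(L^2+2L+4)(1/\eta+th)$. We have shown that $\bar\Sigma_{IJ}\le qz_m$, and that $\Sigma_{IJ}\le z_t+\Gamma^t_{IJ}$ for every dyadic $t$, including $t\ge M$. Consequently

$$\sum\Sigma_{IJ}\,1\{\Sigma_{IJ}>2z_t\}\le2\sum\Gamma^t_{IJ}\le Ckt^{1-b}.$$

Recall that $\bar\Sigma_{IJ}\le\Sigma_{IJ}$. By (2.6), the pairs with $\Sigma_{IJ}\le2z_1$ contribute at most $C(M^2+kz_1)$ to (2.7). For dyadic $t<m$, those with $2z_t<\Sigma_{IJ}\le2z_{2t}$ contribute at most $Ckz_tt^{1-b}$. Those with $\Sigma_{IJ}>2z_m$ contribute at most $Cqkz_mm^{1-b}$. Since $b>1$, these bounds add up to (2.7). ∎

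## 3. Lower Bound for Estimation of the Functional $\int\gamma(x)f^2(x)dx$

**Theorem 3.1.** Suppose that

(i) $\gamma$ is bounded, measurable and not almost everywhere zero, and

(ii) $0<s\le1$, $b>1$, $L>1$ and $B>0$.

Then there is $c_0>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P(s,b)}P\{|\hat\theta-\theta(f)|\ge c_0\varepsilon_n\}\ge\frac13,\tag{3.1}$$

where the infimum is over all estimates based on $X_1,\dots,X_n$.

*Proof.* We construct two priors on stationary sequences, each giving probability $1-o(1)$ to $\mathcal P(s,b)$. Under the first, $\theta$ is constant. Under the second, it differs from that constant by at least $2c_0\varepsilon_n$ with probability $1-o(1)$. The two resulting laws of $(X_1,\dots,X_n)$ will be within distance $1/4+o(1)$. The error probabilities of any test between them then add up to at least $3/4-o(1)$, which implies (3.1).

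Below, $c>0$ is a small constant, and the constants $C$ do not depend on it.

Suppose first that $s>s^*$. For $f_0=1$, or else for $f_0=1+a\sin2\pi x$ with $a$ small, the function $\gamma f_0$ is not almost everywhere constant. So there is a trigonometric polynomial $g$ with $\int g=0$ and $\int\gamma f_0g\ne0$. Take independent observations from $f_0$ and from $f_0+cn^{-1/2}g$. The Kullback–Leibler divergence between the samples is at most $Cc^2$, and the values of $\theta$ differ by a quantity of order $n^{-1/2}$. This settles the case.

From now on $s\le s^*$. There are five steps.

(1) *The priors.* Let $\mathcal T=\{m_*\}$ if $b<2$, and $\mathcal T=\{1\}$ if $b>2$. If $b=2$, let $\mathcal T$ consist of the dyadic integers in $[\sqrt{m_*},m_*]$. Write $D$ for the number of elements of $\mathcal T$. By Lemma 2.1, in each case every $t\in\mathcal T$ satisfies

$$t^b\le K^s,\qquad S(m_*)\le CDt^{2-b},\qquad Dt^{-b}\le C\eta,\qquad\sqrt{n/K}\le Ct.\tag{3.2}$$

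Divide $[0,1]$ into $K$ equal cells, and assign the elements of $\mathcal T$ to them in cyclic order. We call the element assigned to a cell its *type*, and write $t(x)$ for the type of the cell containing $x$. Each type has between $K/(2D)$ and $2K/D$ cells. Put

$$\delta=cK^{-s},\qquad \ell_t=cDt^{-b}/\eta .$$

By (3.2), $\ell_t\le Cc$ and $\delta\le ct^{-b}\le Cc\eta$. Fix a dyadic interval $I_0$ with $\int_{I_0}\gamma\ne0$.

Choose pairs $(\chi_I,\sigma_I)$ independently over the cells. Under both priors, $\chi_I$ is a Bernoulli variable with mean $\ell_t$, where $t$ is the type of $I$. Under the first prior, $\sigma_I=0$. Under the second, $\sigma_I=\pm1$ with equal probabilities if $I\subset I_0$ and $\chi_I=0$, and $\sigma_I=0$ otherwise. For $x\in I$ put

$$g(x)=1-\delta-\tfrac14\eta\chi_I,\qquad u(x)=\delta(1+\sigma_I\sin2\pi Kx)+\tfrac14\eta\chi_I .\tag{3.3}$$

Then $g\ge1/2$ and $u\ge0$. The sum $f=g+u$ equals $1+\delta\sigma_I\sin2\pi Kx$ on $I$. It is a density, $f\le1+c$, and $|f(x)-f(y)|\le2\pi c|x-y|^s$.

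Given $g$ and $u$, define a Markov chain on $[0,1]\times\{0,1\}$. We call the second coordinate the *label*. Put $T(x,0)=1$ and $T(x,1)=t(x)$. Let $\mu$ be the measure with density $g(x)$ on label $0$ and density $u(x)/t(x)$ on label $1$. Its mass is at least $1/2$. Let $\rho$ be $\mu$ normalized to mass one.

From a state $z$, the chain moves to a fresh draw from $\rho$ with probability $1/T(z)$, and otherwise stays at $z$. Its stationary law $\pi$ is proportional to $T\mu$, so it has densities $g$ and $u$ on the two labels. Let $\{X_j\}$ be the first coordinate of the stationary chain. Its marginal density is $f$.

(2) *The mixing rate.* Let $\epsilon_t$ be the $\pi$-probability of label $1$ and type $t$. The number of cells of type $t$ with $\chi_I=1$ is binomial with mean at least $cK^{1-s}/2$, and $D=O(\log K)$. By Chebyshev's inequality, with prior probability $1-o(1)$ all these numbers are at most twice their means. In that event

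$$\epsilon_t\le\delta+\eta\ell_t/D\le2ct^{-b}\qquad(t\in\mathcal T).\tag{3.4}$$

Start two copies of the chain from independent states $z,z'$ with law $\pi$. Drive them by the same independent uniform variables $U_i$ and the same independent draws $Y_i$ from $\rho$. At step $i$, a copy moves to $Y_i$ if $U_i$ is at most the reciprocal of its current value of $T$. By the Markov property, $\beta(j)$ is at most the probability that the copies differ after $j$ steps.

If $z$ and $z'$ both have label $0$, the copies merge at the first step. Otherwise let $t$ be the largest type among those of $z,z',Y_1,\dots,Y_j$ which have label $1$. The copies have merged by step $j$ if $U_i\le1/t$ for some $i\le j$. A given type $t$ occurs with label $1$ in this list with probability at most $2\epsilon_t+2j\epsilon_t/t$, and the list is independent of the $U_i$. Therefore (3.4) gives

$$\beta(j)\le4c\,j^{-b}\sum_{t\text{ dyadic}}(j/t)^b(1+j/t)e^{-j/t}\le Ccj^{-b}.$$

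For small $c$, both priors thus give probability $1-o(1)$ to $\mathcal P(s,b)$.

(3) *The values of $\theta$.* Under the first prior, $\theta=\int\gamma$. Under the second,

$$\theta-\int\gamma=2\delta\sum_I\sigma_I\int_I\gamma\sin2\pi Kx\,dx+\delta^2\sum_I\sigma_I^2\int_I\gamma\sin^22\pi Kx\,dx .$$

The variance of this expression is at most $C\delta^2/K$, which is $o(\delta^4)$ since $s<1/2$. By the Riemann–Lebesgue lemma and the bound $\ell_t\le Cc$, its mean differs from $\frac12\delta^2\int_{I_0}\gamma$ by at most $(Cc+o(1))\delta^2$. Since $\delta^2\asymp c^2\varepsilon_n$, the required separation holds for small $c$.

(4) *Reduction to a Poisson process.* Given label $0$, the laws $\pi$ and $\rho$ agree. When (3.4) holds, each gives label $1$ probability at most $4c$. Drawing the first state from $\rho$ instead of $\pi$ therefore changes the law of the sample by at most $4c$.

Let $\Pi$ be a Poisson process with intensity $4n\mu$. It has at least $n$ points with probability $1-o(1)$, uniformly in $g$ and $u$. On that event, take $n$ of its points in random order. They are independent with law $\rho$. Repeat each point $z$ for a geometric time with mean $T(z)$, erase the labels, and keep the first $n$ terms. This produces the sample started from $\rho$, by a rule which does not involve $(\chi_I,\sigma_I)$.

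The distance between the two laws of the sample is thus at most $8c+o(1)$ plus the distance between the two laws of $\Pi$.

(5) *The distance between the laws of $\Pi$.* Under either prior, the restrictions of $\Pi$ to different cells are independent. Their laws differ only for cells $I\subset I_0$. Fix such a cell, of type $t$, and put $\nu=4n/K$.

Let $G_0$ and $G_*$ be the laws of the points with label $0$ in $I$ when $\chi_I=0$ and when $\chi_I=1$. Let $H_\sigma$ be the law of the points with label $1$ when $\chi_I=0$ and $\sigma_I=\sigma$, and let $H_*$ be their law when $\chi_I=1$. Put $\bar H=(H_1+H_{-1})/2$. The two laws $P_0,P_1$ of $\Pi$ on this cell satisfy

$$P_1-P_0=(1-\ell_t)\,G_0\otimes(\bar H-H_0),\qquad P_0\ge\ell_t\,G_*\otimes H_* .$$

Hence

$$\int\frac{(dP_1-dP_0)^2}{dP_0}\le\frac1{\ell_t}\int\frac{(dG_0)^2}{dG_*}\int\frac{(d\bar H-dH_0)^2}{dH_*}.\tag{3.5}$$

For Poisson laws with intensities $\lambda,\lambda'$ and $\lambda_*>0$, the formula for the likelihood ratio gives

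$$\int\frac{dP_\lambda\,dP_{\lambda'}}{dP_{\lambda_*}}=\exp\int\frac{(\lambda-\lambda_*)(\lambda'-\lambda_*)}{\lambda_*}\,dx .$$

So the first integral on the right of (3.5) is at most $\exp(\nu\eta^2/8)\le e^{1/2}$, by (2.1). The same formula gives $\int dH_\sigma dH_{\sigma'}/dH_*=e^{v+\sigma\sigma'w}$, where

$$v=\frac{\nu(\eta/4)^2}{t(\delta+\eta/4)},\qquad w=\frac{\nu\delta^2}{2t(\delta+\eta/4)} .$$

The second integral therefore equals $e^v(\cosh w-1)$. We have $\nu\eta\le4\sqrt{n/K}\le Ct$ and $\delta\le C\eta$, so $v$ and $w$ are bounded. By (3.2) and (2.2), the left side of (3.5) is at most

$$\frac{C\nu^2\delta^4}{\ell_t\,t^2\eta^2}\le\frac{Cc^3n^2}{K^{2+4s}\,\eta\,Dt^{2-b}}\le\frac{Cc^3}K .$$

Taking the product over the cells, the chi-square divergence between the two laws of $\Pi$ is at most $\exp(Cc^3)-1$. For small $c$, the laws of the sample are therefore within distance $1/4+o(1)$. ∎

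Each sequence used in this proof is uniformly mixing, with $\phi(j)\le(1-1/m_*)^j$, and so satisfies the mixing condition of [1, Section 6]. This bound on $\phi$ is not uniform in $n$, while the bound on $\beta$ is. Since strong mixing coefficients do not exceed $\beta(j)$, (3.1) also holds when (1.2) is imposed on those coefficients instead.

## 4. Estimation of the Functional Under Absolute Regularity

A bounded weight is the difference of two bounded weights which are at least $1$, and $\theta$ is linear in $\gamma$. We may therefore assume that $\gamma\ge1$.

Let $\tau$ be the midpoint of the interval $(1/(1+b),\,1/2)$. Let $M$ be the least dyadic integer which is at least $n^\tau$. Put $N=\lfloor n/(6M)\rfloor$ and $n'=NM\ge n/7$. From the sample take $3N$ blocks of length $M$, separated by gaps of length $M$, and divide them into three groups of $N$.

We have $3N\beta(M)\to0$ uniformly over $\mathcal P(s,b)$. By Lemma 2.2(b), we may treat the blocks as independent at a cost of $o(1)$ in probability. All expectations below are computed for independent blocks.

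For dyadic $k$, let $\theta_k$ be the squared norm of the projection of $f$, in $L^2(\gamma\,dx)$, onto the functions constant on each of $k$ equal cells. Put $Q_k=\theta_{2k}-\theta_k$. By (1.2),

$$0\le\theta-\theta_k\le Ck^{-2s}.\tag{4.1}$$

Both $\theta_k$ and $Q_k$ have the form $\sum_I(\int\gamma e_If)^2$, where $I$ runs over the $k$ cells, $e_I$ is supported on $I$, and $\int\gamma e_I^2=1$. For $\theta_k$, the function $e_I$ is constant on $I$. For $Q_k$, it is constant on each half of $I$ and satisfies $\int\gamma e_I=0$.

In either case put $\psi_I=\gamma e_I/\sqrt k$ and $d_I=kE\psi_I(X_1)$. Then $|\psi_I|\le C1_I$, and the quantity to be estimated is $k^{-1}\sum_Id_I^2$. In the case of $Q_k$ we have $\int\psi_I=0$, and so

$$|d_I|\le Ck^{-s}.\tag{4.2}$$

Let $\xi^0_I$ and $\zeta_I$ be $k/n'$ times the sum of $\psi_I(X_i)$ over the first and the second group, respectively. Both have mean $d_I$. Define $\xi_I$ like $\xi_I^0$, but use only the first $qm$ visits to $I$ in each block. Put $\bar d_I=E\xi_I$, and note that $|\bar d_I|\le C$. For any $w_I\in\{0,1\}$,

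$$\frac1k\sum_Iw_I\xi_I\zeta_I-\frac1k\sum_Id_I^2=T_1+T_2+T_3-T_4,\tag{4.3}$$

where

$$T_1=\frac1k\sum_Iw_I(\xi_I-\bar d_I)(\zeta_I-d_I),\qquad T_2=\frac1k\sum_Iw_I\bar d_I(\zeta_I-d_I),$$

$$T_3=\frac1k\sum_Iw_Id_I(\xi_I-d_I),\qquad T_4=\frac1k\sum_I(1-w_I)d_I^2 .$$

We estimate $\theta_k$, without truncation, by $\hat\theta_k=k^{-1}\sum_I\xi_I^0\zeta_I$.

**Lemma 4.1.** Let $k\ge M$. If the $w_I$ are not random, then

$$ET_1^2\le\frac C{n^2}\sum_{I,J}w_Iw_J\Sigma_{IJ}\bar\Sigma_{IJ}.\tag{4.4}$$

Furthermore,

$$E|\hat\theta_k-\theta_k|\le Cn^{-1/2}+\frac Cn\Big(\sum_{I,J}\Sigma_{IJ}^2\Big)^{1/2}.\tag{4.5}$$

*Proof.* Let $\bar Z_I$ be the truncated sum of $\psi_I$ over a block of the first group, and $Z_I$ the full sum over a block of the second. Put $H=\sum_Iw_I\bar Z_IZ_I$. Since $|\bar Z_I|\le C\bar V_I$ and $|Z_I|\le CV_I$ in the respective blocks,

$$EH^2\le C(M/k)^2\sum_{I,J}w_Iw_J\Sigma_{IJ}\bar\Sigma_{IJ}.$$

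Centering $H$ in each of its two arguments does not increase its second moment. The $N^2$ centered terms, one for each pair of blocks, are orthogonal, and $T_1$ is $k/n'^2$ times their sum. This proves (4.4).

For (4.5), use (4.3) with $w_I=1$ and no truncation. Then $\bar\Sigma=\Sigma$ and $T_4=0$. The terms $T_2$ and $T_3$ are centered sample means of bounded functions, to which Lemma 2.2(a) applies. ∎

We now suppose that $s\le s^*$, and take $K$, $m_*$ and $\eta$ as in Lemma 2.1. Let $k_0$ be the least dyadic integer which is at least $\sqrt n$. Let $q$ be the least integer exceeding $1/(1/2-\tau)$. For dyadic $k$ with $k_0\le k<K$, put

$$R=K/k,\qquad A=2R^{2/3},\qquad\nu=n'/k,$$

and let $m$ be the largest dyadic integer not exceeding $(K^sR^{1/3})^{1/b}$.

If $K\ge n$, take $w_I=1$ for all $I$. If $K<n$, the $w_I$ are computed from the third group as follows. Let $\tilde f$ be the histogram of that group on $k_1=\lceil(\eta^{-1}\log n)^{1/s}\rceil$ equal cells. Write $\tilde f_I$ and $f_I$ for the means of $\tilde f$ and $f$ over $I$. Summing over the blocks of the third group, define

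$$G_I=\frac1{\eta\nu}\sum\log\big(1+\min\{\eta V_I,1\}\big),\qquad w_I=1\{G_I\ge\tilde f_I-A\eta\}.\tag{4.6}$$

Our estimate is

$$\hat\theta=\hat\theta_{k_0}+\sum_{k_0\le k<K,\ k\text{ dyadic}}\hat Q_k,\qquad\hat Q_k=\frac1k\sum_Iw_I\xi_I\zeta_I,\tag{4.7}$$

where $\hat Q_k$ is formed with the functions $\psi_I$ belonging to $Q_k$.

The next lemma shows that few cells are discarded, and that discarding them gains a factor $A\eta$ in the main term of the variance.

**Lemma 4.2.** There is an event $\Omega$, determined by the third group, such that $P(\Omega)\to1$ uniformly over $\mathcal P(s,b)$ and, for each dyadic $k$ with $k_0\le k<K$,

$$\frac1k\sum_IP(w_I=0,\ \Omega)\le\frac CA,\tag{4.8}$$

$$E\Big[1_\Omega\sum_{I,J}w_Iw_J\Sigma_{IJ}\bar\Sigma_{IJ}\Big]\le C\{M^2+k/\eta+kA\eta S(m)\}.\tag{4.9}$$

*Proof.* If $K\ge n$, then $\eta=1$. Take for $\Omega$ the sure event, and apply (2.7) with $h=L$.

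Suppose that $K<n$. Then $\eta^2\nu\ge1/7$. Let $\Omega=\{\sup|\tilde f-f|\le\eta\}$. The bias of $\tilde f$ is at most $L\eta/\log n$. Each value of $\tilde f$ is a sum of $N$ independent terms in $[0,k_1/N]$, and has mean at most $L$. By Bernstein's inequality,

$$P(\Omega^c)\le2k_1\exp\{-\eta^2N/(Ck_1)\}.$$

The last bound in (2.3) gives $\eta^{2+1/s}\ge n^{-1/2}$. Hence $k_1\le n$ and $\eta^2N/k_1\ge C^{-1}n^{1/2-\tau}(\log n)^{-1/s}$, so $P(\Omega^c)\to0$.

For $x\ge0$ we have $\log(1+\min\{x,1\})\ge x-x^2/2$. Therefore

$$G_I\ge\frac1\nu\sum V_I-\frac\eta{2\nu}\sum V_I^2 .$$

The first term on the right has mean $f_I$ and variance at most $\Sigma_{II}/\nu$. It follows that

$$E(f_I-G_I)_+\le(\Sigma_{II}/\nu)^{1/2}+\eta\Sigma_{II}/2\le C\eta(1+\Sigma_{II}).$$

On $\Omega$, $w_I=0$ implies $f_I-G_I>(A-1)\eta\ge A\eta/2$. Markov's inequality and Lemma 2.4(a) now give (4.8).

In the other direction, the independence of the blocks and (2.5) give

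$$Ee^{\eta\nu G_I}=\big(1+\eta E\min\{V_I,1/\eta\}\big)^N\le e^{\eta\nu(f_I-h_I)} .$$

On $\Omega$, $w_I=1$ implies $G_I\ge f_I-(A+1)\eta$. So for every integer $p\ge1$,

$$P(w_I=1,\ \Omega)\le e^{-\eta\nu(h_I-(A+1)\eta)}\le e^{-p/7}\qquad\text{if }h_I>(p+2)A\eta .$$

Group the pairs $(I,J)$ according to the least integer $p\ge0$ for which $\max\{h_I,h_J\}\le(p+3)A\eta$. By (2.7), the left side of (4.9) is at most

$$C\sum_{p\ge0}e^{-p/7}\{M^2+k/\eta+(p+3)kA\eta S(m)\},$$

which proves (4.9). ∎

**Theorem 4.3.** Under conditions (i) and (ii) of Theorem 3.1 there are estimates $\hat\theta$, depending on $\gamma$, $s$ and $b$, such that for every $x>0$,

$$\limsup_{n\to\infty}\ \sup_{\mathcal P(s,b)}P\{|\hat\theta-\theta(f)|>x\varepsilon_n\}\le C/x.\tag{4.10}$$

*Proof.* It is enough to treat $s\le s^*$. Indeed, if $s>s^*$ and $b\ne2$, then $\mathcal P(s,b)\subset\mathcal P(s^*,b)$, and the rate for the larger class is $n^{-1/2}$. If $s>s^*$ and $b=2$, first replace $b$ by some $b'\in(1,2)$ with $3b'/(14b'-4)\le s$.

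Let $s\le s^*$, and use (4.7). By (4.1), $\theta-\theta_K\le C\varepsilon_n$. Since $V_I\le M$, we have $\Sigma_{IJ}\le LM$. At $k=k_0$, (2.6) therefore gives $\sum\Sigma_{IJ}^2\le C(M^2+k_0M)\le Cn$. By (4.5),

$$E|\hat\theta_{k_0}-\theta_{k_0}|\le Cn^{-1/2}.\tag{4.11}$$

Now fix a dyadic $k$ with $k_0\le k<K$, and consider the four terms of (4.3) for $\hat Q_k-Q_k$. The $w_I$ and $\Omega$ are independent of the first two groups, so we may condition on them. Below, $\kappa>0$ denotes a sufficiently small number depending only on $s$ and $b$.

*The term $T_1$.* For $t\ge m_*$ we have $t^{2-b}\le m_*^{2-b}(t/m_*)$. Thus

$$S(m)\le3S(m_*)\,m/m_*\le CS(m_*)R^{1/(3b)}.$$

By (2.2), it follows that

$$kA\eta S(m)\le CK\eta S(m_*)R^{-(1-1/b)/3}\le Cn^2\varepsilon_n^2R^{-(1-1/b)/3}.$$

We also have $K/\eta\le Cn^2\varepsilon_n^2$. For $K\ge n$ this follows from (2.2), and for $K<n$ it follows from $K/\eta=\sqrt{Kn}\le n$. Hence $k/\eta\le Cn^2\varepsilon_n^2/R$. Finally, $M/n\le2n^{\tau-1}$ with $\tau<1/2$. So (4.4) and (4.9) yield

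$$E[1_\Omega|T_1|]\le C\varepsilon_nR^{-\kappa}+Cn^{-1/2-\kappa}.\tag{4.12}$$

*The term $T_2$.* By Lemma 2.3 and the choice of $q$,

$$\frac1k\sum_IE|\xi_I-\xi_I^0|\le\frac CM\sum_IE(V_I-qm)_+\le C(m^{-b}+n^{-1}).\tag{4.13}$$

The term $T_2$ is the centered mean, over the second group, of the function $g=\sum_Iw_I\bar d_I\psi_I$. We have $|g|\le C$. By (4.2) and (4.13),

$$E|g(X_1)|\le\frac Ck\sum_I|\bar d_I|\le C(k^{-s}+m^{-b}+n^{-1})\le Cn^{-s/2}.$$

Lemma 2.2(a) gives

$$E|T_2|\le Cn^{-1/2-\kappa}.\tag{4.14}$$

*The term $T_3$.* With $\xi_I^0$ in place of $\xi_I$, the argument for (4.14) applies, using $g=\sum_Iw_Id_I\psi_I$. By (4.2) and (4.13), this replacement costs at most $Ck^{-s}(m^{-b}+n^{-1})$ in mean. Since $k^{-s}m^{-b}\le CK^{-2s}R^{s-1/3}$,

$$E|T_3|\le C\varepsilon_nR^{s-1/3}+Cn^{-1/2-\kappa}.\tag{4.15}$$

*The term $T_4$.* By (4.2) and (4.8),

$$E[1_\Omega T_4]\le Ck^{-2s}/A\le C\varepsilon_nR^{2s-2/3}.\tag{4.16}$$

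Since $s<3/10$, all the powers of $R$ in (4.12), (4.15) and (4.16) are negative. Their sums over dyadic $R$ are bounded. There are $O(\log n)$ values of $k$, so the terms $n^{-1/2-\kappa}$ add up to $o(n^{-1/2})$. Together with (4.1) and (4.11), this gives

$$E[1_\Omega|\hat\theta-\theta|]\le C\varepsilon_n .$$

Markov's inequality, Lemma 4.2 and Lemma 2.2(b) now give (4.10). ∎

## 5. Estimation of the Functional Under Uniform Mixing

When the bound in (1.2) is put on the coefficients used in [1], neither truncation nor discarding of cells is needed.

**Theorem 5.1.** Suppose that conditions (i) and (ii) of Theorem 3.1 hold. Replace $\mathcal P(s,b)$ by its subclass on which $\phi(j)\le Bj^{-b}$ for all $j\ge1$. Then (3.1) and (4.10) hold with $\varepsilon_n^0$ in place of $\varepsilon_n$.

*Proof.* For $b>2$, the proof of Theorem 3.1 uses only independent observations. It therefore gives the lower bound $\varepsilon_n^0$ over the present class for every $b>1$.

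For the upper bound we may assume that $s\le1/4$. Take $\hat\theta_k$ with dyadic $k\asymp n^{2/(1+4s)}$. Uniform mixing gives $|p_{IJ}(j)-p_Ip_J|\le L\phi(|j|)/k$. Hence $\Sigma_{IJ}\le C$, by (2.8) with $t=0$. From (2.6), (4.1) and (4.5) we obtain, for independent blocks,

$$E|\hat\theta_k-\theta|\le C\big(k^{-2s}+n^{-1/2}+\sqrt k/n\big)\le C\varepsilon_n^0 .$$

Markov's inequality and Lemma 2.2(b) complete the proof. ∎

Thus, for $b>1$, the bound $\phi(j)\le Bj^{-b}$ can be weakened to $\beta(j)\le Bj^{-b}$ without changing the minimax rate at any $s\in(0,1]$ if and only if $b>2$.

## References

[1] Abdul-Al, K.I. (1986). Estimating Functionals of Probability Density Under Uniform Mixing Process. Technical Report 089, Department of Mathematical Sciences, King Fahd University of Petroleum & Minerals.

[2] Batu, T., Fortnow, L., Rubinfeld, R., Smith, W.D. and White, P. (2013). Testing Closeness of Discrete Distributions. J. ACM, 60, Article 4.

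[3] Bickel, P.J. and Ritov, Y. (1988). Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates. Sankhyā Series A, 50, 381-393.

[4] Birgé, L. and Massart, P. (1995). Estimation of Integral Functionals of a Density. Ann. Statist., 23, 11-29.

[5] Bradley, R.C. (2005). Basic Properties of Strong Mixing Conditions. A Survey and Some Open Questions. Probability Surveys, 2, 107-144.

[6] Catoni, O. (2012). Challenging the Empirical Mean and Empirical Variance: A Deviation Study. Ann. Inst. H. Poincaré Probab. Statist., 48, 1148-1185.

[7] Chesneau, C., Kachour, M. and Navarro, F. (2013). A Note on the Adaptive Estimation of a Quadratic Functional from Dependent Observations. İstatistik: Journal of the Turkish Statistical Association, 6.

[8] Doukhan, P., Massart, P. and Rio, E. (1994). The Functional Central Limit Theorem for Strongly Mixing Processes. Ann. Inst. H. Poincaré Probab. Statist., 30, 63-82.

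[9] Giné, E. and Nickl, R. (2008). A Simple Adaptive Estimator of the Integrated Square of a Density. Bernoulli, 14, 47-61.

[10] Källberg, D. and Seleznjev, O. (2013). Estimation of Quadratic Density Functionals Under m-Dependence. arXiv:1309.5003.

[11] Laurent, B. (1996). Efficient Estimation of Integral Functionals of a Density. Ann. Statist., 24, 659-681.

[12] Valiant, P. (2011). Testing Symmetric Properties of Distributions. SIAM J. Comput., 40, 1927-1968.

[13] Viennet, G. (1997). Inequalities for Absolutely Regular Sequences: Application to Density Estimation. Probab. Theory Related Fields, 107, 467-492.

[14] Yu, B. (1994). Rates of Convergence for Empirical Processes of Stationary Mixing Sequences. Ann. Probab., 22, 94-116.
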